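# Random Block Partitions for Two-Phase Multi-Objective Optimization: Sharp Thresholds Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer of Foglia, Pisani and Colao turns a multi-objective problem into a game by giving each of $h$ losses a block of parameters, and then bargains from the Nash equilibrium. We ask what happens when the blocks are drawn at random. For strongly convex quadratic losses of condition number $\kappa$, a prescribed partition guarantees a stable game only if $\kappa<(\sqrt h+1)/(\sqrt h-1)$. We prove that, in high dimension, one random rotation removes the dependence on $h$. The game is coercive if $\kappa<2+\sqrt3$, and the competitive phase converges at a dimension-free linear rate if $\kappa<3+2\sqrt2$. Both constants are sharp. Above the second, for large $h$, every algorithm needs a number of game gradients proportional to the dimension. We also compute the limiting disagreement point and show that the bargaining solution is asymptotically independent of the rotation drawn.

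## 1 Introduction

Training one model against several losses leads to the problem

$$\min_{\theta\in\mathbb R^d}\big(f_1(\theta),\dots,f_h(\theta)\big),\qquad h\ge2 .$$

Foglia, Pisani and Colao [1] treat it in two phases. They split $\theta$ into $h$ blocks, let player $i$ minimize $f_i$ over block $i$, and seek a Nash equilibrium $\theta^{\rm NE}$ with the limited-memory method LM–MultiLRSGA. The values $\delta_i=f_i(\theta^{\rm NE})$ then serve as the disagreement point for Nash bargaining [2].

The blocks are not part of the multi-objective problem, yet they determine the game, its stability and the disagreement point. Can they be chosen well without looking at the losses?

Earlier analyses take the game as given. The theorem in [1] assumes *coercivity*, meaning that the symmetric part of the game Jacobian is positive definite at the equilibrium. The convergence results for its predecessors [3, 4] assume semidefiniteness and invertibility. Sufficient conditions for monotonicity, such as those in [5], also concern fixed players.

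**Main Contributions.** We rotate the coordinates uniformly at random before cutting them into blocks. Only the partition is random: the losses are arbitrary quadratics whose Hessians have condition number at most $\kappa$. The guarantees change as follows.

| Property | Prescribed partition | Random partition |
|---|---|---|
| Coercivity | $\kappa<\frac{\sqrt h+1}{\sqrt h-1}$ | $\kappa<\frac{\sqrt3+1}{\sqrt3-1}=2+\sqrt3$ |
| Stability of gradient play | $\kappa<\frac{\sqrt h+1}{\sqrt h-1}$ | $\kappa<\frac{\sqrt2+1}{\sqrt2-1}=3+2\sqrt2$ |

Any number of random players therefore has the worst-case guarantee of three players for coercivity, and of two for stability. For large $h$, no partition into equal blocks chosen independently of the losses does better, and the second constant is a threshold for all algorithms that query the game gradient. Our other contribution is an explicit formula for the disagreement point.

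The proofs use free probability [6] and strong asymptotic freeness [7, 8]. The operator splitting in Lemma 4 comes from free Khintchine inequalities [9], and its power bound parallels the one for R-diagonal elements [10]. The weights in Section 2.2 are those of Gurvits–Samorodnitsky scaling [11]. The query bound uses the hidden-Haar argument of [12]. To our knowledge, the thresholds and the inequalities with constants $\sqrt3$ and $\sqrt2$ in Theorem 1 are new.

Section 2 states the results for both phases, Section 3 proves the lower bounds, and Section 4 concludes. The free-probability arguments are in the appendices.

## 2 Method

We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{tr}=d^{-1}\operatorname{Tr}$, and $|X|_2^2=\operatorname{tr}(X^*X)$. Let

$$f_i(\theta)=\tfrac12\theta^\top B_i\theta-b_i^\top\theta,\qquad 0\prec\mu I\preceq B_i\preceq LI,\qquad \kappa=L/\mu>1. \tag{1}$$

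Rescaling a loss changes neither the equilibrium nor the bargaining solution, so the common interval $[\mu,L]$ is a normalization. Set

$$m=\frac{L+\mu}2,\qquad r=\frac{\kappa-1}{\kappa+1},\qquad B_i=m(I-rE_i),$$

so that $\|E_i\|\le1$.

A *partition* is a family of orthogonal projections $P_1,\dots,P_h$ with sum $I$ and ranks $d_i\ge1$. Put $p_i=d_i/d$. The game gradient and its Jacobian are

$$F(\theta)=\sum_iP_i\nabla f_i(\theta),\qquad H=m(I-rT),\qquad T=\sum_iP_iE_i .$$

The Nash equilibria are the zeros of $F$, and coercivity means $S=\frac12(H+H^\top)\succ0$.

The *random partition* is $P_i=U\Pi_iU^\top$, where the $\Pi_i$ are coordinate projections and $U$ is Haar distributed on $O(d)$. Using it amounts to running the optimizer of [1] on the losses $f_i(U\,\cdot)$.

Throughout, $h$ is fixed and $d\to\infty$. "With high probability" means with probability tending to one, and $o(\cdot)$ refers to convergence in probability. In this section both are uniform over the block sizes and the losses, which are fixed before $U$ is drawn.

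### 2.1 Competitive phase: stability under a random partition

With exact gradients, LM–MultiLRSGA is the iteration

$$\theta^{k+1}=\theta^k-\eta(I-\tau\overline A_k)F(\theta^k).$$

Here $\overline A_k$ is $\frac12(M_k-M_k^\top)$ with its diagonal blocks deleted, and for memory $\ell$

$$M_k=\sum_{t=\max(0,k-\ell-1)}^{k-1}\frac{y^t(s^t)^\top}{\|s^t\|^2}\,V_{t+1}\cdots V_{k-1}. \tag{2}$$

In (2), $s^t=\theta^{t+1}-\theta^t$, $y^t=Hs^t$, and $V_t$ is the orthogonal projection onto $(s^t)^\perp$. The iteration stops if $F$ vanishes. The case $\tau=0$ is gradient play.

**Proposition 1 (Prescribed partitions).** *Every partition satisfies $\|T\|\le\sqrt h$. For every partition there are symmetric contractions $E_i$ such that $\sqrt h$ is an eigenvalue of $T$.*

*Proof.* We have $\|Tx\|^2=\sum_i\|P_iE_ix\|^2\le h\|x\|^2$. Choose unit vectors $v_i\in\operatorname{ran}P_i$, put $x=h^{-1/2}\sum_iv_i$, and let $E_i$ be the reflection exchanging $x$ and $v_i$. Then $Tx=\sqrt h\,x$. ∎

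The game is thus coercive if $r<h^{-1/2}$, while $H$ can have a negative eigenvalue if $r>h^{-1/2}$. Randomization replaces $\sqrt h$ by absolute constants.

**Theorem 1 (Random partitions).** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending on nothing else, such that with high probability*

$$\|T\|\le2+\varepsilon,\qquad \big\|\tfrac12(T+T^\top)\big\|\le\sqrt3+\varepsilon,\qquad \|T^k\|\le C_\varepsilon(\sqrt2+\varepsilon)^k\quad\text{for all }k\ge0 .$$

The proof is in Appendix A.

**Corollary 1 (Coercivity and convergence).**

*(a) If $\kappa<2+\sqrt3$, then $S\succ0$ with high probability.*

*(b) Let $\kappa<3+2\sqrt2$ and $\sqrt2\,r<q<1$. There are $C,c>0$, depending only on $\kappa$ and $q$, for which the following holds with high probability. The game has a unique equilibrium. For $\eta=1/m$, every memory $\ell$, every $0\le\tau\le c/((\ell+1)L)$ and every $\theta^0$,*

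$$\|\theta^k-\theta^{\rm NE}\|\le Cq^k\|\theta^0-\theta^{\rm NE}\|,\qquad k\ge0 .$$

*Proof.* The hypothesis of (a) is $\sqrt3\,r<1$, so (a) follows from Theorem 1.

For (b), choose $\varepsilon\le\frac12$ with $q_0=r(\sqrt2+\varepsilon)<q$. Then $\|H\|\le3m$, and the Neumann series gives $\|H^{-1}\|\le C_\varepsilon/(m(1-q_0))$. By (2), $\|\overline A_k\|\le2\|M_k\|\le6(\ell+1)m$.

At step $k$ the error is multiplied by $rT+\eta\tau\overline A_kH$. The norm $\|x\|_*=\sup_{j\ge0}q_0^{-j}\|(rT)^jx\|$ lies between $\|x\|$ and $C_\varepsilon\|x\|$. In this norm the multiplier is bounded by $q_0+18C_\varepsilon(\ell+1)\tau m$, which is at most $q$ for small $c$. ∎

The skew correction enters this proof only as a perturbation, so the gain is due to the partition.

Part (a) also applies to smooth nonquadratic losses with a common minimizer, provided their Hessians there satisfy (1). That point is an equilibrium for every partition, and (a) supplies the coercivity assumed in [1].

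### 2.2 Cooperative phase: the limiting disagreement point

For positive weights $w_i$ with sum one, let $B_w=\sum_iw_iB_i$. Exactly one choice satisfies

$$w_i\operatorname{tr}(B_iB_w^{-1})=p_i,\qquad i=1,\dots,h. \tag{3}$$

Indeed, as in [11], these are the critical point equations of $d^{-1}\log\det B_w-\sum_ip_i\log w_i$. This function is scale invariant and tends to infinity at the boundary of the simplex. It is strictly convex in $\log w$ modulo constants, because $\det B_w$ has nonnegative coefficients and contains each monomial $w_i^d$.

For these weights, let $\theta_w$ be the Pareto point minimizing $\sum_iw_if_i$, and define

$$R=B_w^{-1},\qquad N_i=\frac{w_i}{p_i}B_iR-I,\qquad \gamma_i=\frac{w_i}{p_i}\nabla f_i(\theta_w),$$

$$\nu=\sum_ip_i|N_i|_2^2,\qquad \mathcal V=\sum_ip_i\|\gamma_i\|^2 .$$

The number $\nu$ vanishes exactly when the Hessians are proportional, and $\mathcal V$ vanishes exactly when the losses share a minimizer. Let $\theta^{\rm NB}(\delta)$ maximize the Nash product $\prod_i(\delta_i-f_i(\theta))$ over the region where all factors are positive.

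**Theorem 2 (Disagreement point and bargaining solution).** *Fix $\mu,L$, $p_0>0$ and $\nu_0<1$. Suppose that all $p_i\ge p_0$, that $\nu\le\nu_0$ and that $\mathcal V>0$. With high probability there is a unique equilibrium, and $\delta_i=f_i(\theta^{\rm NE})$ satisfies*

$$\delta_i=\bar\delta_i+o(\mathcal V),\qquad \bar\delta_i:=f_i(\theta_w)+\frac{\mathcal V}{2(1-\nu)}\operatorname{tr}(RB_iR).$$

*Moreover, $\|\theta^{\rm NB}(\delta)-\theta^{\rm NB}(\bar\delta)\|=o(\sqrt{\mathcal V})$. If $\kappa<3+2\sqrt2$, the hypothesis on $\nu$ holds with $\nu_0=(\kappa-1)^2/(4\kappa)$.*

The proof is in Appendix B. In particular, $\theta_w$ strictly improves every loss over the equilibrium, so the bargaining problem is nondegenerate. To leading order, its solution depends on the partition only through the block sizes.

## 3 Lower bounds on reflection instances

### 3.1 Problem setting

Let $d=hn$ and $d_i=n$. Fix $a\in[0,1)$ and put $\sigma=\sqrt{1-a^2}$. Let $E_1,\dots,E_h$ be independent symmetric orthogonal matrices, each with a uniformly random $(-1)$-eigenspace of dimension $\lfloor(1-a)d/2\rfloor$. Let every $b_i$ equal one unit vector $b$.

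The law of the $E_i$ is rotation invariant, and our estimates are uniform in $b$. Any partition chosen independently of the $E_i$ may therefore be taken to be the coordinate partition.

Write $T=D+O$, with $D$ the block diagonal part. Block row $i$ consists of a symmetric $n\times n$ matrix $D_i$ and an $n\times(d-n)$ matrix $O_i$. Since $E_i^2=I$, we have $O_iO_i^\top=I-D_i^2$. Invariance under rotations that fix block $i$ gives, in law,

$$O_i=\Sigma_iJU_i,\qquad \Sigma_i=(I-D_i^2)^{1/2},\qquad J=(I_n\ \ 0), \tag{4}$$

where the $U_i$ are Haar on $O(d-n)$, independent of each other and of $D$.

For a fixed unit vector $x$, concentration on the sphere gives $\Pr(|x^\top E_ix-\operatorname{tr}E_i|>t)\le2e^{-c_0dt^2}$ with an absolute $c_0>0$. Take a union bound over a $\frac14$-net, of size at most $9^n$, of the unit sphere of block $i$. With high probability,

$$\|D_i-aI\|+\|\Sigma_i-\sigma I\|\le C_ah^{-1/2}\qquad\text{for all }i. \tag{5}$$

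We also use the following bound from [13].

**(G)** For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

### 3.2 Sharpness of both thresholds

**Theorem 3 (Lower bounds).** *Consider any partition into equal blocks chosen independently of the losses above.*

*(a) Let $\kappa>2+\sqrt3$, $a=1/\sqrt3$ and $h\ge h_0(\kappa)$. With high probability, $S$ has a negative eigenvalue.*

*(b) Let $\kappa>3+2\sqrt2$, $a=r$ and $h\ge h_0(\kappa)$. There is $c=c(\kappa)>0$ such that every adaptive, possibly randomized algorithm making at most $cd/h$ evaluations of $F$ returns, with high probability, a point $z$ with $\|F(z)\|\ge c\|F(0)\|$.*

*Proof.* (a) Let $G$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries, and let $G_i$ be its $i$-th block row without the diagonal block. In (4) we may take $JU_i=(G_iG_i^\top)^{-1/2}G_i$.

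By (G), with high probability $\|G\|\le3$, the diagonal blocks of $G$ have norm at most $3h^{-1/2}$, and the singular values of each $G_i$ lie within $3h^{-1/2}$ of one. Together with (5), this gives, for large $h$,

$$\|T-aI-\sigma G\|\le C_a'h^{-1/2}. \tag{6}$$

The largest eigenvalue of the Wigner matrix $\frac12(G+G^\top)$ tends to $\sqrt2$. Since $a+\sqrt2\,\sigma=\sqrt3>1/r$, the claim follows.

(b) Rescale so that $m=1$ and $\|b\|=1$. Now $\sigma^2=1-r^2$ and $\sigma<r$, so we can fix $\varepsilon\in(0,1)$ with

$$\vartheta:=\frac{\sigma^2+\varepsilon}{(1-\varepsilon)r\sigma}<1 .$$

We have $F(z)=(I-rD)z-(rOz+b)$, and (5) gives $\|I-rD\|\le\sigma^2+\varepsilon$ for large $h$. It suffices to show that the output satisfies

$$\|rOz+b\|^2\ge(1-\varepsilon)^2\big(r^2\sigma^2\|z\|^2+1\big). \tag{7}$$

Indeed, (7) implies $\|F(z)\|\ge(1-\vartheta)\|rOz+b\|\ge(1-\vartheta)(1-\varepsilon)$.

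Condition on $D$ and on the algorithm's own randomness. Count the output as a last query, and allow $k=\lfloor\zeta^2n\rfloor$ queries for a small $\zeta>0$. Write $z_{-i}$ for $z$ without block $i$. At each query we reveal all the vectors $U_iz_{-i}$, which determine $F(z)$.

For each $i$, orthonormalize the successive vectors $z_{-i}$. When a query adds no new direction, insert an arbitrary one and reveal its image too. Given the past, the $U_i$ are independent and uniform subject to their revealed values. Each new image is therefore uniform on the unit sphere orthogonal to the earlier images.

Consequently the $k$ images under $U_i$ span a uniformly random $k$-dimensional subspace, and this subspace contains $U_iz_{-i}$ for the output $z$. Represent it as the range of a standard Gaussian matrix $\Gamma$ of size $(d-n)\times k$.

Let $v_i=(r\Sigma_i)^{-1}b^{(i)}$, where $b^{(i)}$ is block $i$ of $b$. This vector is fixed by the conditioning. By (G), with high probability the singular values of $\Gamma/\sqrt{d-n}$ and of $J\Gamma/\sqrt n$ lie within $2\zeta$ of one, and $\|(J\Gamma)^\top v_i\|\le2\zeta\sqrt n\,\|v_i\|$. Hence, for all $x\in\mathbb R^k$ simultaneously,

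$$\|J\Gamma x+v_i\|^2\ge(1-6\zeta)\big(n\|x\|^2+\|v_i\|^2\big)\ge(1-10\zeta)\Big(\frac{\|\Gamma x\|^2}{h-1}+\|v_i\|^2\Big).$$

Block $i$ of $rOz+b$ equals $r\Sigma_i(JU_iz_{-i}+v_i)$. Apply the last display with $\Gamma x=U_iz_{-i}$ and sum over $i$, using (5) and $\sum_i\|z_{-i}\|^2=(h-1)\|z\|^2$. This proves (7) once $\zeta$ is small and $h$ is large in terms of $\kappa$. ∎

All three constants in Theorem 1 are thus optimal among constants independent of $h$. Part (a) covers $\sqrt3$, and (6) with $a=0$ covers $2$. A constant below $\sqrt2$ would extend Corollary 1(b) to values of $\kappa$ that part (b) excludes.

Part (b) applies to LM–MultiLRSGA with any memory, step sizes or averaging of secant pairs. It does not apply to methods that also query the full gradients $\nabla f_i$.

**Remark.** Independence of the losses is essential, by an observation of Bolla et al. [14]. Let $U\in O(d)$ maximize the convex function $\sum_i\operatorname{Tr}(\Pi_iU^\top(B_i-\mu I)U)$. Then $U$ also maximizes its linearization at $U$, so $\operatorname{Tr}((H-\mu I)X)$ is maximal over $X\in O(d)$ at $X=I$. This forces $H=H^\top\succeq\mu I$ for every $\kappa$. That partition, however, is defined by a global maximization involving all the Hessians.

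### 3.3 Gradient play with eight players

For gradient play, the second threshold is already attained at a moderate $h$.

**Proposition 2.** *Let $h\ge8$ and $\kappa>3+2\sqrt2$. There are losses with $b_i=0$, in arbitrarily large dimensions, with the following property under the random partition into equal blocks. For every $\eta>0$ and every deterministic unit vector $\theta^0$, the limit in probability of $\|(I-\eta H)^k\theta^0\|^2$ as $d\to\infty$ grows exponentially in $k$.*

*Proof.* Choose a rational $a<1/\sqrt2$, close to $1/\sqrt2$, with $r(a+\sigma)>1$, where $\sigma=\sqrt{1-a^2}$. By [15], if $h\ge5$ and $\alpha$ is rational with $|2\alpha-h|\le\sqrt{h^2-4h}$, then $\alpha I$ is a sum of $h$ orthogonal projections in some finite dimension. For $h\ge8$ this applies to $\alpha=h(1-a)/2$.

We obtain self-adjoint involutions $E_i$ with $h^{-1}\sum_iE_i=aI$. Pass to the underlying real space and take direct sums over cyclic relabelings, so that $\operatorname{tr}E_i=a$. Further copies make $d$ arbitrarily large.

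Put $N_i=E_i-aI$ and $W=\sum_i(P_i-p_iI)N_i$. Then $T=aI+W$ and

$$W^\top W=\sigma^2I+\sum_iN_i(P_i-p_iI)N_i .$$

Lemma 2 below and induction on $\min(j,k)$ show that $\langle W^j\theta^0,W^k\theta^0\rangle$ tends to $\sigma^{2k}$ if $j=k$, and to zero otherwise. The limit in the statement is therefore

$$\frac1{2\pi}\int_0^{2\pi}\big|1-\eta m(1-ra-r\sigma e^{\mathrm it})\big|^{2k}\,dt .$$

The modulus exceeds one near $t=0$. ∎

## 4 Conclusion

One random rotation gives the competitive phase guarantees that do not deteriorate with the number of objectives, with sharp thresholds $2+\sqrt3$ and $3+2\sqrt2$. Below the second threshold it also makes the target of the cooperative phase asymptotically deterministic.

The results concern quadratic losses, exact gradients and the exact Nash product. The constants are independent of $h$, but we do not quantify how large $d$ must be in terms of $h$. A nonasymptotic version, and an extension to structured rotations that are cheap to apply, remain open.

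## Appendix A. Random partitions: free model and spectral theory

We argue along arbitrary sequences of block sizes and deterministic matrices, which gives the uniformity claimed in Section 2.

Let $\mathcal A\cong\mathbb C^h$ have minimal projections $\mathsf P_i$ of trace $p_i$, and let $\mathcal B=(M_d(\mathbb C),\operatorname{tr})$. Their reduced free product [6] acts on the Hilbert space spanned by a vacuum vector and the alternating tensors of traceless elements of $\mathcal A$ and $\mathcal B$. Let $Q$ project onto the tensors whose first factor lies in $\mathcal B$, and put $Q'=I-Q$. The definition of the action gives

$$Q\mathsf P_iQ=p_iQ,\qquad Q'XQ'=\operatorname{tr}(X)\,Q'\quad(X\in\mathcal B). \tag{8}$$

**Imported random matrix fact.** We use the strong asymptotic freeness theorem of [7, Section 4.2] in the following form. Let $Z$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Let $Y$ be a tuple of deterministic matrices of bounded norm, and let $\mathsf z$ be a standard semicircular element free from $M_N(\mathbb C)$. Then every fixed $*$-polynomial $\pi$ satisfies $\|\pi(Z,Y)\|\le\|\pi(\mathsf z,Y)\|+o(1)$.

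**Lemma 1 (Transfer).** *For every fixed $*$-polynomial $\pi$ and every tuple $X$ of deterministic $d\times d$ matrices of bounded norm,*

$$\|\pi(P,X)\|\le\|\pi(\mathsf P,X)\|+o(1).$$

*Proof.* Take $N=2d$ and include the $2\times2$ block matrix units in $Y$. The block $G=\sqrt2\,Z_{12}$ has independent $N(0,1/d)$ entries. The corresponding block $\mathsf c$ of $\mathsf z$ is circular and $*$-free from $\mathcal B$, by the standard matrix model of a semicircular element [6]. So the imported inequality holds for $*$-polynomials in $G$ and deterministic matrices, with $\mathsf c$ replacing $G$.

Relabel so that $p_h\ge1/h$. For $j<h$, put $\Pi^j=\Pi_1+\dots+\Pi_j$ and $t_j=\operatorname{tr}\Pi^j\le1-1/h$. Gram–Schmidt applied to the columns of $G$ gives a Haar matrix for which $P_1+\dots+P_j$ is the range projection of $G\Pi^jG^\top$. By (G), with high probability the spectrum of $G\Pi^jG^\top$ lies in

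$$\Lambda=\{0\}\cup[(3h)^{-2},5].$$

The element $\mathsf c\Pi^j\mathsf c^*$ has the Marchenko–Pastur law of rate $t_j$. Its spectrum therefore lies in $\Lambda$ too, and its range projection has trace $t_j$. These range projections are nested. They are jointly free from $\mathcal B$, because $\mathsf c$ may be replaced by $\mathsf{uc}$, with $\mathsf u$ a Haar unitary free from everything else. Hence they realize the sums $\mathsf P_1+\dots+\mathsf P_j$.

The lemma follows by approximating the indicator of $(0,\infty)$ uniformly on $\Lambda$ by polynomials. ∎

Write $P_i^\circ=P_i-p_iI$. The next lemma is a form of asymptotic infinitesimal freeness [16], for which we include a short proof.

**Lemma 2 (Isotropy).** *Let $\omega=P_{i_1}^\circ X_1P_{i_2}^\circ\cdots X_{k-1}P_{i_k}^\circ$, where $k\ge1$ is fixed and the $X_j$ are deterministic, traceless and bounded. Then $u^\top\omega v=o(1)$ for bounded deterministic vectors $u,v$.*

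*Proof.* Assume that $u$ and $v$ are unit vectors, and let $\tilde\omega$ be the same word in the free model. By (8), $\mathsf P_i-p_iI$ maps $\operatorname{ran}Q$ into $\operatorname{ran}Q'$, and $X_j$ maps $\operatorname{ran}Q'$ into $\operatorname{ran}Q$. Thus $Q\tilde\omega Q=0$.

Also by (8), $\|uu^\top Q'\|=\|Q'vv^\top\|=d^{-1/2}$. Hence $\|uu^\top\tilde\omega\,vv^\top\|\le2\|\tilde\omega\|d^{-1/2}$. Apply Lemma 1 to $uu^\top\omega vv^\top$, whose norm is $|u^\top\omega v|$. ∎

**The numerical range.** Put $\mathsf T=\sum_i\mathsf P_iE_i$. We bound its quadratic form by the overlap of the two subspaces that $\mathcal A$ and $\mathcal B$ generate from one vector.

**Lemma 3.** *Every unit vector $x$ satisfies $|\langle x,\mathsf Tx\rangle|\le\sqrt3$.*

*Proof.* Let $\Phi$ and $\Psi$ be the finite-rank projections onto $\mathcal Ax$ and $\mathcal Bx$. We first show that

$$\operatorname{Tr}(\Phi Q)\le1,\qquad \operatorname{Tr}(\Psi Q')\le1. \tag{9}$$

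The nonzero vectors $\mathsf P_ix$, once normalized, form an orthonormal basis of $\mathcal Ax$. Since $\|Q\mathsf P_i\|^2=p_i$ by (8), we get $\operatorname{Tr}(\Phi Q)\le\sum_ip_i=1$.

For the second bound, take unitaries $X_1,\dots,X_{d^2}\in\mathcal B$ that are orthonormal for $\operatorname{tr}$, such as the clock-and-shift basis. By (8), the projections $X_jQ'X_j^*$ are mutually orthogonal. The projection $\Psi$ commutes with $\mathcal B$ and has rank at most $d^2$. Therefore

$$d^2\operatorname{Tr}(\Psi Q')=\sum_j\operatorname{Tr}(\Psi X_jQ'X_j^*)\le\operatorname{Tr}\Psi\le d^2 .$$

This proves (9).

Both ranges contain $x$, so $\Phi_0=\Phi-xx^*$ and $\Psi_0=\Psi-xx^*$ are projections. In Hilbert–Schmidt norm, (9) gives

$$\|\Phi_0Q\|_{\rm HS}^2\le1-\|Qx\|^2=\|Q'x\|^2,\qquad \|Q'\Psi_0\|_{\rm HS}^2\le\|Qx\|^2 .$$

Inserting $I=Q+Q'$ yields $\|\Phi_0\Psi_0\|_{\rm HS}\le\|Q'x\|+\|Qx\|\le\sqrt2$. The two terms of $\Phi\Psi=xx^*+\Phi_0\Psi_0$ are orthogonal, so $\|\Phi\Psi\|_{\rm HS}^2\le3$.

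Finally, $E_ix\in\mathcal Bx$ and $\|E_ix\|\le1$. Cauchy–Schwarz and $\sum_i\|\mathsf P_ix\|^2=1$ give

$$|\langle x,\mathsf Tx\rangle|\le\sum_i\|\Psi\mathsf P_ix\|\le\Big(\sum_{i:\,\mathsf P_ix\ne0}\frac{\|\Psi\mathsf P_ix\|^2}{\|\mathsf P_ix\|^2}\Big)^{1/2}=\|\Psi\Phi\|_{\rm HS}\le\sqrt3 .\qquad∎$$

**Powers of a centered sum.** Call $N_1,\dots,N_h\in\mathcal B$ *centered* if $\sum_ip_iN_i=0$ and every $N_i$ is traceless.

**Lemma 4.** *Let $\mathsf W=\sum_i\mathsf P_iN_i$, $K=\max_i\|N_i\|$ and $\nu=\sum_ip_i|N_i|_2^2$. Then $\|\mathsf W\|\le2K$. If the $N_i$ are centered, then*

$$\|\mathsf W^k\|\le(k+1)K^2\nu^{(k-2)/2},\qquad k\ge2 .$$

*Proof.* Write $\mathsf W=\mathsf W_1+\mathsf W_2$, with $\mathsf W_1=\sum_i\mathsf P_iQN_i$ and $\mathsf W_2=\sum_i\mathsf P_iQ'N_i$. By (8),

$$\|\mathsf W_1y\|^2=\sum_ip_i\|QN_iy\|^2\le\sum_ip_i\|N_iy\|^2,$$

$$\|\mathsf W_2^*y\|^2=\Big\|\sum_iN_i^*\otimes Q'\mathsf P_iy\Big\|^2\le\Big\|\sum_iN_i^*\otimes\mathsf P_iy\Big\|^2=\sum_i|N_i|_2^2\|\mathsf P_iy\|^2,$$

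where the first tensor factor carries the norm $|\cdot|_2$. Both operators thus have norm at most $K$. The first right-hand side equals $\nu\|y\|^2$ on $\operatorname{ran}Q'$, and the second equals $\nu\|y\|^2$ on $\operatorname{ran}Q$.

For a centered family, (8) gives $Q\mathsf W_1=0$ and $\mathsf W_2Q'=0$. So $\mathsf W_1$ maps into $\operatorname{ran}Q'$ and $\mathsf W_2^*$ maps into $\operatorname{ran}Q$. It follows that $\|\mathsf W_1^j\|$ and $\|\mathsf W_2^j\|$ are at most $K\nu^{(j-1)/2}$ for $j\ge1$.

It also follows that $\mathsf W_2\mathsf W_1=0$, whence $\mathsf W^k=\sum_{j=0}^k\mathsf W_1^j\mathsf W_2^{k-j}$. Since $\sqrt\nu\le K$, each term has norm at most $K^2\nu^{(k-2)/2}$. ∎

**Reduction to the centered case.** We need a version of the scaling (3) for complex matrices near the identity.

**Lemma 5 (Balancing).** *Let $Z_i\in\mathcal B$ satisfy $\|Z_i-I\|\le\rho<1/\sqrt2$. There is $\lambda\in\mathbb C^h$ with $\sum_ip_i\lambda_i=1$ such that $R=(\sum_ip_i\lambda_iZ_i)^{-1}$ exists, the matrices $N_i=\lambda_iZ_iR-I$ are centered, and*

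$$\nu=\sum_ip_i|N_i|_2^2\le\frac{\rho^2}{1-\rho^2}<1 .$$

*The quantities $\|R\|$ and $|\lambda_i|$ are bounded in terms of $\rho$ alone. If the $Z_i$ are real, the $\lambda_i$ can be taken positive.*

*Proof.* Call $\lambda$ *balanced* if $\sum_ip_i\lambda_i=1$, $R$ exists and every $N_i$ is traceless. The identity $\sum_ip_iN_i=0$ is automatic. Let $|\lambda|$ be the norm in $L^2(p)$, and set

$$\alpha=1-|\lambda|^{-2},\qquad \beta=1-|\operatorname{tr}R|^2/|R|_2^2 .$$

*Step 1: an a priori estimate.* Let $\lambda$ be balanced. In $L^2(p)\otimes\mathcal B$, consider $X=(I+N_i)_i$ and $Y=\lambda\otimes R$. Since $X_i-Y_i=\lambda_i(Z_i-I)R$, we have $\|X-Y\|\le\rho\|Y\|$. Hence $|\langle X,Y\rangle|\ge\sqrt{1-\rho^2}\,\|X\|\|Y\|$.

Split each tensor factor into constants and elements of mean zero. The vector $X$ has only two components. One is constant in both factors and has norm $1$; the other has mean zero in both and has norm $\sqrt\nu$. The matching components of $Y/\|Y\|$ have norms $\sqrt{(1-\alpha)(1-\beta)}$ and $\sqrt{\alpha\beta}$. Thus

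$$\sqrt{(1-\rho^2)(1+\nu)}\le\sqrt{(1-\alpha)(1-\beta)}+\sqrt{\nu\alpha\beta}. \tag{10}$$

If $\nu\le1$, the right side is at most $1$. Cauchy–Schwarz applied to (10) also gives $1-\rho^2\le(1-\alpha)(1-\beta)+\alpha\beta$, that is, $\alpha+\beta-2\alpha\beta\le\rho^2$. Consequently,

$$\alpha,\beta\le\tfrac12\ \text{ and }\ \nu\le1\quad\Longrightarrow\quad\alpha,\beta\le\rho^2\ \text{ and }\ \nu\le\frac{\rho^2}{1-\rho^2}. \tag{11}$$

*Step 2: compactness.* Under the conclusion of (11),

$$\|R^{-1}-I\|\le\rho|\lambda|\le\frac{\rho}{\sqrt{1-\rho^2}}<1 .$$

So $\|R\|$ is bounded in terms of $\rho$, and $|R|_2\ge\frac12$. Furthermore,

$$|\lambda_i|^{-1}=|\operatorname{tr}(Z_iR)|\ge|\operatorname{tr}R|-\rho|R|_2\ge\tfrac12\big(\sqrt{1-\rho^2}-\rho\big)>0 .$$

*Step 3: continuation.* Replace $Z_i$ by $I+t(Z_i-I)$. Consider the set of $t\in[0,1]$ admitting a balanced $\lambda$ that satisfies the conclusion of (11). It contains $0$, with all $\lambda_i=1$, and it is closed by Step 2.

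To see that it is open, replace $\lambda_i$ by $\lambda_ie^{u_i}$, where $u$ has mean zero. The vector $(\operatorname{tr}N_i)_i$ also has mean zero. Its derivative in $u$ at a balanced point is

$$u\longmapsto\Big(u_i-\sum_jp_j\operatorname{tr}(N_iN_j)\,u_j\Big)_i .$$

This map differs from the identity by an operator of norm at most $\nu<1$, so it is invertible on the mean-zero subspace. The implicit function theorem gives solutions for nearby $t$. Multiplying $\lambda$ by a scalar restores $\sum_ip_i\lambda_i=1$ without changing the $N_i$. By continuity these solutions satisfy the hypothesis of (11), and hence its conclusion.

The set is therefore all of $[0,1]$. For real $Z_i$, run the same argument with real $u$ and positive $\lambda$. Positivity survives limits because $\lambda_i\operatorname{tr}(Z_iR)=1$. ∎

**Proof of Theorem 1.** The first two bounds follow from Lemmas 4 and 3, transferred by Lemma 1.

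For the third, put $\rho=(\sqrt2+\varepsilon/2)^{-1}$. For complex $z$ with $|z|\le\rho$, apply Lemma 5 to $Z_i=I-zE_i$. With $\mathsf W=\sum_i\mathsf P_iN_i$,

$$\Big(\sum_i\lambda_i\mathsf P_i\Big)(I-z\mathsf T)\,R=I+\mathsf W .$$

By Lemma 4, the Neumann series for $(I+\mathsf W)^{-1}$ converges, with norm bounded in terms of $\rho$. Hence $I-z\mathsf T$ is invertible on the whole disc, and $\|(I-z\mathsf T)^{-1}\|\le K_\varepsilon$ there. Cauchy's estimate gives $\|\mathsf T^k\|\le K_\varepsilon\rho^{-k}$.

Choose $k_0=k_0(\varepsilon)$ with $K_\varepsilon\rho^{-k_0}+1\le(\sqrt2+\varepsilon)^{k_0}$. By Lemma 1, with high probability $\|T^{k_0}\|\le(\sqrt2+\varepsilon)^{k_0}$ and $\|T\|\le3$. Submultiplicativity gives the bound for every $k$, with $C_\varepsilon=3^{k_0}$. ∎

## Appendix B. The disagreement point

**Proof of Theorem 2.** For the last assertion, apply Lemma 5 to $Z_i=B_i/m$ with $\rho=r$. The weights $w_i=p_i\lambda_i$ solve (3), and $r^2/(1-r^2)=(\kappa-1)^2/(4\kappa)$.

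For the rest, replace $f_i(\theta)$ by $f_i(\sqrt{\mathcal V}\,\theta)/\mathcal V$, so that $\mathcal V=1$. By (3), $w_i/p_i\in[\kappa^{-1},\kappa]$. The $N_i$ are bounded and centered, the $\gamma_i$ are bounded, and $\sum_ip_i\gamma_i=0$.

*The equilibrium.* Write $\theta=\theta_w+R\xi$, so that $(w_i/p_i)\nabla f_i(\theta)=\gamma_i+(I+N_i)\xi$. The equation $F(\theta)=0$ becomes

$$(I+W)\xi=-\sum_iP_i^\circ\gamma_i,\qquad W=\sum_iP_i^\circ N_i .$$

By Lemmas 4 and 1, there is a fixed $k_0$ with $\|W^{k_0}\|\le\frac12$ with high probability. On this event the solution $\xi$ is unique and bounded, and its Neumann series converges at a uniform geometric rate.

Put $z_i=\gamma_i+N_i\xi$. For bounded deterministic $v$ and $X$,

$$v^\top\xi=o(1),\qquad \xi^\top\big(X-\operatorname{tr}(X)I\big)\xi=o(1),\qquad z_i^\top P_i^\circ z_i=o(1). \tag{12}$$

Indeed, after the series is truncated, each expression is a finite sum of terms covered by Lemma 2. The truncation error can be made uniformly small.

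The equilibrium equation also reads $\xi=-\sum_iP_iz_i$. Hence (12) gives

$$\|\xi\|^2=\sum_iz_i^\top P_iz_i=\sum_ip_i\|z_i\|^2+o(1)=1+\nu\|\xi\|^2+o(1).$$

Thus $\|\xi\|^2=(1-\nu)^{-1}+o(1)$. Substituting this and (12) in

$$f_i(\theta^{\rm NE})=f_i(\theta_w)+\nabla f_i(\theta_w)^\top R\xi+\tfrac12\xi^\top RB_iR\,\xi$$

proves $\delta_i=\bar\delta_i+o(1)$.

*The bargaining solution.* Let $g_i$ denote either $\delta_i-f_i$ or $\bar\delta_i-f_i$. There are constants $c,C>0$ such that, with high probability, $g_i(\theta_w)\ge c$ and

$$\sup g_i\le g_i(\theta_w)+\frac{\|\nabla f_i(\theta_w)\|^2}{2\mu}\le C .$$

The function $-\sum_i\log g_i$ is therefore $(\mu/C)$-strongly convex on its nonempty, bounded, convex domain, and it tends to infinity at the boundary.

At its minimizer $\theta^*$ we have $\sum_i\nabla g_i(\theta^*)/g_i(\theta^*)=0$. Concavity of the $g_i$ then gives $\sum_ig_i(\theta_w)/g_i(\theta^*)\le h$, so $g_i(\theta^*)\ge c/h$ for every $i$.

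The objectives for $\delta$ and $\bar\delta$ are consequently both finite, and differ by $o(1)$, at each of the two minimizers. By strong convexity, the minimizers are at distance $o(1)$. ∎
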